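# The Kurdyka–Łojasiewicz inequality for monotropic programs and their extensions

Claude

*Autonomous unpublished manuscript*

We show that the problem of minimizing a separable convex cost subject to linear constraints, and its dual, satisfy the Kurdyka–Łojasiewicz inequality whenever an optimal primal dual pair exists. No smoothness, growth or definability is assumed. The inequality is global, and its desingularizing function matches the best error bound to within a factor that depends only on the dimensions. When the optimal set is nonempty and bounded, the inequality persists near that set under either of two extensions: adding separable convex side constraints, with no constraint qualification, or adding a convex semialgebraic term to real valued separable costs. It can fail when the two are combined. The counterexample also yields an explicit $C^\infty$ convex function of two variables that violates the inequality.

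## 1. Introduction

Let $E$ be a real $n\times m$ matrix, and for each column $j$ let $f_j:\mathbb R\to(-\infty,+\infty]$ be a closed proper convex function with conjugate $g_j$. The associated monotropic program [16] and its dual are

$$\text{(P)}\qquad \text{Minimize } \sum_{j=1}^m f_j(x_j)\quad\text{subject to } Ex=0,$$

$$\text{(D)}\qquad \text{Minimize } q(p)=\sum_{j=1}^m g_j\big((E^Tp)_j\big)\quad\text{over } p\in\mathbb R^n .$$

A vector $x$ and a price vector $p$ satisfy *complementary slackness* (CS) if $(E^Tp)_j\in\partial f_j(x_j)$ for all $j$. The *deficit vector* $d=Ex$ is then a subgradient of $q$ at $p$. When discussing (P) and (D) we make the following assumption, which is implied by the standing assumptions of [19].

**Assumption A.** There exist $x^*$ and $p^*$ that satisfy CS and $Ex^*=0$.

Tseng and Bertsekas [19] solve these problems by a relaxation method that lowers $q$ along elementary vectors, with preference given to coordinate directions. Their analysis requires neither smoothness nor curvature of the costs, but it gives no bound on the number of steps. Quantitative analyses of relaxation, such as that of Luo and Tseng [14], relate the deficit to the distance from optimality, and they derive this relation from regularity of the costs. We show that the standard modern form of the relation needs no regularity at all.

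We write $\|\cdot\|$ for the sup norm and measure distances in it. Let $F$ be a closed proper convex function on $\mathbb R^N$ that attains its minimum. For a constrained problem, $F$ is the cost extended by $+\infty$ outside the feasible set. Put

$$\Delta(x)=F(x)-\min F,\qquad S(r)=\{x\mid \Delta(x)\le r\},\qquad \rho(r)=\sup_{x\in S(r)}\operatorname{dist}(x,S(0)).$$

Thus $\rho$ is the best error bound for $F$. The *slope* at a nonoptimal point $x\in\operatorname{dom}F$ is

$$\sigma(x)=\sup_{y\ne x}\frac{F(x)-F(y)}{\|x-y\|}=\inf\{\|\xi\|_1\mid \xi\in\partial F(x)\}.$$

A *desingularizing function* for $F$ on $[0,\bar r)$ is a continuous, concave, nondecreasing function $\varphi$ with $\varphi(0)=0$ that is continuously differentiable on $(0,\bar r)$ and satisfies

$$\varphi'(\Delta(x))\,\sigma(x)\ge 1\qquad\text{whenever } 0<\Delta(x)<\bar r. \tag{1}$$

Here $0\cdot\infty=0$. Condition (1) is the *Kurdyka–Łojasiewicz (KL) inequality*. It is the central hypothesis in the general convergence theory of descent methods [1, 5], and it implies $\rho\le\varphi$.

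In this paper we prove the following.

1. Under Assumption A, both (P) and (D) have a desingularizing function on $[0,\infty)$ with $\rho\le\varphi\le C\rho$, where $C$ depends only on $m$ and $n$. For the dual of a network problem one can take $C=4m\ln(2m)$.
2. Every convex program with separable cost, separable constraints and a nonempty bounded optimal set satisfies (1) for some $\bar r>0$. If its functions are real valued, then again $\varphi\le C\rho$, with $C$ depending on the problem.
3. The sum of a convex semialgebraic function and finitely many real valued convex functions of linear forms satisfies (1) for some $\bar r>0$, provided that its optimal set is nonempty and bounded.
4. Statements 2 and 3 cannot be combined. One separable constraint together with a Euclidean norm in the cost can destroy (1).

Side constraints and nonseparable costs are the two directions for further work proposed in [19]. For the KL inequality, each is possible separately but the two are not possible together.

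The KL inequality is known for analytic functions [13] and for functions definable in an o-minimal structure [3, 10]. Convexity alone does not imply it. Bolte, Daniilidis, Ley and Mazet [4], and later Bolte and Pauwels [6], constructed planar counterexamples of finite order of smoothness by interpolating nested convex sets. For convex functions, (1) follows from the growth condition $\int_0^1\rho(r)r^{-1}dr<\infty$ [4]. It is also equivalent to an error bound, up to a constant factor, when that bound has moderate growth [5]. Statement 1 and the real valued case of statement 2 give this equivalence with no growth restriction.

Calculus rules for the KL property appear in [11, 20]. They handle sums over disjoint groups of variables, but for coupled sums they need further hypotheses, such as a condition preventing cancellation among subgradients. Programs with separable constraints were shown to have no duality gap by Tseng [18]. To our knowledge, (1) was not known even for (P) and (D) with general costs.

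Section 2 gives a criterion for (1) in terms of level sets. Section 3 applies it to (P) and (D), and Section 4 draws a consequence for Gauss–Seidel relaxation. Sections 5 and 6 treat side constraints and nonseparable costs. Section 7 contains the counterexample.

## 2. Desingularizing functions and level sets

We will use the following elementary consequences of convexity.

- The supremum of a linear form over $S(r)$ is concave and nondecreasing in $r$.
- The ratio $\rho(r)/r$ is nonincreasing.
- If $S(0)$ is bounded, then every $S(r)$ is compact and $\rho(r)\to0$ as $r\downarrow0$.

We will also use the fact that (1) passes to partial minima. Suppose that $F(x)=\min_y\tilde F(x,y)$, with the minimum attained. By the definition of slope, the slope of $F$ at $x$ is at least that of $\tilde F$ at $(x,y)$ for a minimizing $y$. Hence a desingularizing function for $\tilde F$ is one for $F$.

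Call $B:[0,\bar r)\to[0,\infty)$ a *modulus* if it is continuous, concave and nondecreasing, with $B(0)=0$. Part (a) below is our criterion. Part (b) is known [4], and we include its short proof.

**Proposition 1.** *(a) Let $B$ be a modulus and let $0<\theta<1$. Suppose that every $x$ with $r=\Delta(x)\in(0,\bar r)$ satisfies*

$$\sigma(x)\,[B(r)-B(\theta r)]\ge r/2. \tag{2}$$

*Then $F$ has a desingularizing function $\varphi\le2\ln(1/\theta)B$ on $[0,\bar r)$. Condition (2) holds in particular if*

$$\operatorname{dist}(x,S(r/2))\le B(r)-B(\theta r). \tag{3}$$

*(b) If $\varphi$ is a desingularizing function, then $\operatorname{dist}(x,S(s))\le\varphi(r)-\varphi(s)$ for $x\in S(r)$ and $0\le s\le r<\bar r$. Thus $\rho\le\varphi$, and the level sets form a rectifiable curve in the Hausdorff metric.*

**Proof.** (a) Define

$$\varphi(r)=2\int_\theta^1B(sr)\,\frac{ds}{s}=2\int_{\theta r}^rB(s)\,\frac{ds}{s}.$$

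The first expression shows that $\varphi$ is a modulus with the stated bound. The second gives $\varphi'(r)=2[B(r)-B(\theta r)]/r$, so (2) is (1). That (3) implies (2) follows from the definition of slope.

(b) Fix $\lambda>1$, and let $y$ minimize $\|y-x\|+\lambda\varphi(\max\{\Delta(y),s\})$ over $S(r)$. If $\Delta(y)>s$, then by (1) there is $y'$ with

$$\lambda\varphi'(\Delta(y))\,[F(y)-F(y')]>\|y-y'\|.$$

A small move from $y$ toward $y'$ then contradicts minimality. Hence $y\in S(s)$. Comparison with $x$ gives $\|y-x\|\le\lambda[\varphi(r)-\varphi(s)]$, and we let $\lambda\downarrow1$. □

An error bound alone gives (3) with $\rho(r)$ on the right, and $\rho(r)/r$ need not be integrable. Our task in each case is to replace $\rho(r)$ by an *increment* of a modulus.

## 3. Elementary vectors and monotropic programs

A nonzero vector of a subspace $W$ is *elementary* if its support is minimal among the nonzero vectors of $W$. Elementary vectors with the same support are proportional. A vector $v$ *conforms* to $w$ if $v_j\ne0$ implies $v_jw_j>0$. Every nonzero $w\in W$ is a sum of at most $\dim W$ elementary vectors that conform to $w$ [16, Chapter 10].

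Let $A$ be an $s\times N$ matrix with rows $a_j^T$. Let $V$ be the set of all $v$ such that $\|A^Tv\|_1=1$ and $(A^Tv,v)$ is elementary in the subspace $\{(A^Tw,w)\mid w\in\mathbb R^s\}$. Put $\kappa=\max_{v\in V}\|v\|$, with $\kappa=0$ if $V$ is empty. Minimal supports form an antichain, and each contributes at most two members of $V$. Hence $|V|\le2^{N+s}$.

The next result is a form of Hoffman's bound [9]. A related decomposition argument is used in [19, Proposition 9].

**Proposition 2.** *Let $Y$ be a product of closed intervals $Y_j$, and suppose that $P=\{x\mid Ax\in Y\}$ is nonempty. For every $x\notin P$ there is $v\in V$ with*

$$\operatorname{dist}(x,P)\le v^TAx-\sup_{y\in Y}v^Ty\le\kappa\sum_{j}\operatorname{dist}(a_j^Tx,Y_j). \tag{4}$$

**Proof.** By linear programming duality, $\operatorname{dist}(x,P)$ is the maximum of $v^TAx-\sup_{y\in Y}v^Ty$ subject to $\|A^Tv\|_1\le1$. For an optimal $v$, decompose $(A^Tv,v)$ into conforming elementary vectors. Both the objective and $\|A^Tv\|_1$ are additive over this decomposition. A summand with $A^Tv=0$ has nonpositive objective, because $P$ is nonempty. Therefore some other summand, once normalized, has objective at least $\operatorname{dist}(x,P)$. The second inequality follows by taking $y_j$ to be the point of $Y_j$ nearest to $a_j^Tx$. □

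We now prove the first main result. The idea is that a level set lies between two polyhedra with fixed normals, taken at levels that differ by a constant factor.

**Proposition 3.** *Suppose that there are closed convex functions $h_j:\mathbb R\to[0,+\infty]$ such that*

$$\max_{1\le j\le s}h_j(a_j^Tx)\le\Delta(x)\le\sum_{j=1}^sh_j(a_j^Tx)\qquad\text{for all }x\in\mathbb R^N. \tag{5}$$

*Then $\rho$ is finite, and $F$ has a desingularizing function on $[0,\infty)$ with*

$$\rho\le\varphi\le 2\ln(2s)\,\min\Big\{2^{N+s},\ 2\kappa\sum_j\|a_j\|_1\Big\}\,\rho .$$

**Proof.** Let $X_j(r)=\{\tau\mid h_j(\tau)\le r\}$. By (5), $S(0)$ is the set of $x$ with $a_j^Tx\in X_j(0)$ for all $j$. By convexity, an endpoint of $X_j(r)$ is finite exactly when the corresponding endpoint of $X_j(0)$ is finite, and it tends to that endpoint as $r\downarrow0$. Proposition 2 therefore shows that $\rho$ is finite and that $\rho(r)\to0$ as $r\downarrow 0$.

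Let $c_j(r)$ be the supremum of $a_j^Tx$ over $S(r)$ if $X_j(0)$ is bounded above, and let $c_j(r)=+\infty$ otherwise. Define $l_j(r)$ in the same way by an infimum. Then $[l_j(r),c_j(r)]\subset X_j(r)$. Let $Y(r)$ be the product of these intervals, and let $P(r)=\{x\mid Ax\in Y(r)\}$. By (5),

$$S(r)\subset P(r)\subset S(sr). \tag{6}$$

Define $B_1(r)$ as $\kappa$ times the sum of the increments $c_j(r)-c_j(0)$ and $l_j(0)-l_j(r)$, taken over the finite endpoints. Define also

$$B_2(r)=\sum_v\Big[\sup_{x\in S(r)}v^TAx-\sup_{x\in S(0)}v^TAx\Big],$$

where the sum is over those $v\in V$ for which the second supremum is finite. Both functions are concave and nondecreasing, and

$$B_1\le2\kappa\sum_j\|a_j\|_1\,\rho,\qquad B_2\le2^{N+s}\rho .$$

Hence both are moduli.

Put $\theta=1/(2s)$, and let $\Delta(x)=r\in(0,\infty)$. By (6), $P(\theta r)\subset S(r/2)$. Apply Proposition 2 with $Y=Y(\theta r)$. Since $Ax\in Y(r)$, the right side of (4) is at most $B_1(r)-B_1(\theta r)$. Since $S(\theta r)\subset P(\theta r)$, the vector $v$ in (4) occurs in the sum defining $B_2$, and the middle expression of (4) is at most $B_2(r)-B_2(\theta r)$. Thus (3) holds for each of $B_1$ and $B_2$, and Proposition 1 completes the proof. □

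**Corollary 1.** *Under Assumption A, each of (P) and (D) has a desingularizing function on $[0,\infty)$ with $\rho\le\varphi\le C\rho$, where $C$ depends only on $m$ and $n$. In particular, if $p$ is not optimal and $x$ satisfies CS with $p$, then the function $\varphi$ for (D) satisfies*

$$\varphi'\big(q(p)-q(p^*)\big)\,\|Ex\|_1\ge1. \tag{7}$$

*If $E$ is a node-arc incidence matrix, then one can take $C=4m\ln(2m)$ for (D).*

**Proof.** Let $t^*=E^Tp^*$. For (D), take $A=E^T$ and

$$h_j(\tau)=g_j(\tau)-g_j(t_j^*)-x_j^*(\tau-t_j^*).$$

These functions are nonnegative by CS. Their sum in (5) equals $\Delta(p)$, because $Ex^*=0$.

For (P), use the coordinate forms with $h_j(\xi)=f_j(\xi)-f_j(x^*_j)-t^*_j(\xi-x_j^*)$. Adjoin the rows of $E$, each with the indicator function of $\{0\}$. The sum again equals $\Delta$.

For a network, total unimodularity implies that the nonzero entries of an elementary vector $(Ev,v)$ have equal magnitude. A nonzero $Ev$ has at least two nonzero entries. Hence $\kappa\le1/2$, while $\sum_j\|a_j\|_1\le2m$. □

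Since (5) requires only a comparison, Proposition 3 also covers some nonseparable functions.

**Corollary 2.** *Let $c_1,\dots,c_K\in\mathbb R^N$, and let $\xi$ be any integrable random vector in $\mathbb R^K$. Suppose that the problem*

$$\text{Minimize }\ \mathbf E\max_{k}\,(c_k^Tx-\xi_k)\quad\text{subject to } Hx\le b$$

*has an optimal solution. Then it has a desingularizing function on $[0,\infty)$ with $\varphi\le C\rho$, where $C$ depends only on $N$, $K$ and the number of rows of $H$.*

**Proof.** Write $\ell_k(x)=c_k^Tx-\xi_k$, and let $x^*$ be optimal. A subgradient of a finite expectation of convex functions is the expectation of a measurable selection of subgradients [2]. Hence there are random convex weights $\pi_k$, supported on the indexes that maximize $\ell_k(x^*)$, and a vector $\lambda\ge0$ with

$$\lambda^T(b-Hx^*)=0,\qquad \mathbf E\sum_k\pi_kc_k+H^T\lambda=0.$$

For feasible $x$ it follows that

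$$\Delta(x)=\mathbf E\sum_i\pi_i\max_k\,[\ell_k(x)-\ell_i(x)]+\lambda^T(b-Hx).$$

For each pair $(i,k)$, the quantity $\mathbf E\,\pi_i\max\{\ell_k(x)-\ell_i(x),0\}$ is a nonnegative convex function of $(c_k-c_i)^Tx$. For each row $i$ of $H$, take also $\lambda_i(b-Hx)_i$, extended by $+\infty$ where that constraint is violated. Together these functions satisfy (5). □

This class includes two-stage linear programs with finite recourse cost in which only the right-hand side is random. It also includes the dual functionals of semidiscrete transportation problems. The distribution need not have a density.

## 4. Deficits in Gauss–Seidel relaxation

Steepest descent curves of a convex function that attains its minimum have finite length even when (1) fails [15]. Inequality (1) gives estimates that also survive arbitrary intervening moves, as long as those moves do not increase the cost [4]. This suits methods such as that of [19], which mix coordinate steps with steps along other directions.

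Suppose that each $f_j$ is strongly convex with modulus $\mu>0$. Then each $p$ satisfies CS with exactly one vector $x(p)$. A *sweep* consists of one exact minimization of $q$ along each coordinate, in any order. Let $\eta$ be the sum of the Euclidean norms of the rows of $E$.

**Proposition 4.** *Let Assumption A and strong convexity hold. Suppose that $p^{k+1}$ is obtained from $p^k$ by a sweep, followed by any change of prices that does not increase $q$. Let $r_1=q(p^1)-q(p^*)$. Then, with $C$ and $\rho$ as in Corollary 1 for (D),*

$$\sum_{k\ge1}\|Ex(p^k)\|_1\le\frac{2n\eta^2C}{\mu}\,\rho(r_1).$$

**Proof.** Each $g_j'$ is Lipschitz with constant $1/\mu$. Therefore an exact coordinate step from $p$ to $p'$ lowers $q$ by at least $(\mu/2)\|x(p)-x(p')\|_2^2$.

Write $r_k=q(p^k)-q(p^*)$. During the $k$th sweep, $x$ stays within Euclidean distance $[2n(r_k-r_{k+1})/\mu]^{1/2}$ of $x(p^k)$. Each deficit vanishes at some moment of the sweep, so

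$$\|Ex(p^k)\|_1^2\le\frac{2n\eta^2}{\mu}(r_k-r_{k+1}).$$

If $r_k>0$, then (7) and the concavity of $\varphi$ give

$$\|Ex(p^k)\|_1\le\frac{2n\eta^2}{\mu}\varphi'(r_k)(r_k-r_{k+1})\le\frac{2n\eta^2}{\mu}\,[\varphi(r_k)-\varphi(r_{k+1})].$$

If $r_k=0$, the deficit is zero. Summing over $k$ proves the claim. □

Thus the deficits are summable, and the costs enter the bound only through $\mu$ and the size of the initial level set.

## 5. Separable side constraints

With nonlinear constraints, multipliers need not exist and the comparison (6) is not available. We work with the more general problem

$$\text{Minimize } c^Tz\quad\text{subject to } A_jz\in K_j,\quad j=1,\dots,J, \tag{8}$$

where each $A_j:\mathbb R^N\to\mathbb R^2$ is linear and each $K_j$ is an arbitrary closed convex subset of the plane. Linear equations and inequalities are constraints of this kind.

We assume throughout this section that the optimal set $S(0)$ is nonempty and bounded. After a translation, the origin lies in the relative interior of $S(0)$, and the optimal value is zero. We first put the constraints in a convenient form.

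**Proposition 5.** *On some open neighborhood $U$ of $S(0)$, the constraints of (8) are equivalent to finitely many constraints of the following three kinds:*

*(i) linear inequalities;*

*(ii) $z\in G$, where $G$ is closed and convex and has the origin in its interior;*

*(iii) $y_j(z)\ge h_j(t_j(z)-\tau_j)$, where $y_j$ and $t_j$ are linear forms and $\tau_j\ge0$.*

*In (iii) we have $y_j=0$ and $t_j\le\tau_j$ on $S(0)$. The function $h_j:\mathbb R\to[0,\infty)$ is convex, vanishes exactly on $(-\infty,0]$, and satisfies*

$$h_j(s)/(s+\tau_j)\to0\quad\text{as } s\downarrow0. \tag{9}$$

**Proof.** Consider one constraint $Az\in K$. If $K$ has empty interior, it is polyhedral. If $0\in\operatorname{int}K$, the constraint is of kind (ii).

Otherwise the origin is a boundary point of $K$ and a relative interior point of $\Sigma=AS(0)$. Hence $\Sigma$ lies in a supporting line of $K$, so it is a point or a segment. At any boundary point of $K$, choose affine coordinates $(s,y)$ centered there, with the positive $y$-axis entering the interior of $K$. Near that point, $K$ coincides with the epigraph of a finite convex function $g$ with $g(0)=0$. We may extend $g$ to a finite convex function on $\mathbb R$.

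Suppose that $\Sigma$ is a point. Let $g^-(0)$ and $g^+(0)$ be the one-sided derivatives of $g$ there. Then $y\ge g(s)$ is equivalent to the pair

$$y-g^+(0)s\ge h_1(s),\qquad y-g^-(0)s\ge h_2(-s).$$

Here $h_1(s)=g(s)-g^+(0)s$ and $h_2(s)=g(-s)+g^-(0)s$ for $s\ge0$, and both functions vanish for $s\le0$. Both are $o(s)$, so (9) holds with $\tau=0$.

Suppose that $\Sigma$ is a segment. At each endpoint, choose the coordinates so that the rest of $\Sigma$ lies on the negative $s$-axis. Then $g\ge0$, and we may take $g=0$ on $(-\infty,0]$. Near $\Sigma$, the set $K$ is the intersection of the two epigraphs obtained in this way. The origin lies strictly between the endpoints, so $\tau>0$ for both and (9) holds.

Finally, if one of the resulting functions vanishes in a neighborhood of zero, we replace its constraint by the linear inequality $y_j(z)\ge0$. □

The next proof builds a feasible descent direction from elementary vectors. The first of them lowers the cost but may violate some constraints of kind (iii). Each violation is repaired by another elementary vector, which may cause further violations. Condition (9) prevents this process from cycling, and the size of each repair is bounded by the derivative of a composition of concave functions. Compositions of a similar kind occur in error bounds obtained by facial reduction [12, 17]. Here we need a bound by their derivatives.

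**Proposition 6.** *If the optimal set of (8) is nonempty and bounded, then for some $\bar r>0$ and some $C$ the problem has a desingularizing function $\varphi\le C\rho$ on $[0,\bar r)$.*

**Proof.** We use the description in Proposition 5, with the constraints of kind (ii) merged into one. Put $t_0(z)=c^Tz$ and $\tau_0=0$.

To each $z$ associate the vector that lists the coordinates of $z$, the numbers $t_0(z)$, $t_j(z)$ and $y_j(z)$, and the values at $z$ of the linear forms in (i). These vectors form an $N$-dimensional subspace $W$. Let $M\ge1$ bound the ratio of the magnitudes of any two nonzero entries of an elementary vector of $W$, and put $\gamma=1/(NM)$.

Let $z$ be feasible with $r=t_0(z)>0$, and write $s_i=t_i(z)-\tau_i$. Since $t_i\le\tau_i$ on $S(0)$, there is a constant $C_1>0$ such that

$$s_i\le C_1\rho(r)\qquad\text{for all } i,\text{ including } i=0. \tag{10}$$

Using (9), fix $\bar r$ so small that $S(\bar r)\subset U$ and

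$$h_j(s)<\gamma(s+\tau_j)\qquad\text{for all } j\ge 1\text{ and } 0<s\le C_1\rho(\bar r). \tag{11}$$

Assume that $r<\bar r$. Let $T$ be the set of indexes $j\ge1$ with $s_j>0$ and $y_j(z)=h_j(s_j)$.

*The elementary directions.* Decompose the vector associated with $z$ into at most $N$ conforming elementary vectors of $W$. For $i\in\{0\}\cup T$ we have $t_i(z)>0$, so some summand $v$ satisfies $t_i(v)\ge t_i(z)/N$. Put $u^i=v/t_i(v)$. Then

$$t_i(u^i)=1,\qquad\|u^i\|\le M,\qquad0\le y_j(u^i)\le M\ \text{ for all } j.$$

For $j\in T$, draw an arc $i\to j$ if $y_j(u^i)>0$. Along such an arc, conformity gives

$$y_j(z)\ge y_j(v)\ge t_i(v)/M\ge\gamma t_i(z)\ge\gamma s_i. \tag{12}$$

If also $i\in T$, then (10), (11) and (12) give $y_i(z)=h_i(s_i)<\gamma t_i(z)\le y_j(z)$. No arc enters node $0$, so the graph is acyclic.

*A feasible direction.* We denote left derivatives by a superscript minus. Following the order of the graph, define

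$$\lambda_0=1,\qquad\lambda_j=\frac{2M}{h_j^-(s_j)}\sum_{i\to j}\lambda_i\quad(j\in T),\qquad u=-\sum_i\lambda_iu^i .$$

By conformity, $t_0(u)\le-1$. We check that $z+\varepsilon u$ satisfies (i) and (iii) for small $\varepsilon>0$. Only constraints that are tight at $z$ need attention.

- If a linear inequality $a^Tz\le\beta$ is tight, then $a^Tz\ge0$, because the origin is feasible. Hence $a^Tu\le0$.
- If a constraint $j\notin T$ of kind (iii) is tight, then $s_j\le0$ and $y_j(z)=0$, so $y_j(u)=0$. If $s_j<0$, the right side stays zero for small $\varepsilon$. If $s_j=0$, then $t_j(z)\ge0$, so $t_j(u)\le0$ and the right side again stays zero.
- If $j\in T$, let $\Lambda=\sum_{i\to j}\lambda_i$. Then $y_j(u)\ge-M\Lambda$ and $t_j(u)\le-\lambda_j$. If $\Lambda>0$, the left side of the constraint falls by at most $\varepsilon M\Lambda$, while the right side falls by at least $2\varepsilon M\Lambda-o(\varepsilon)$. If $\Lambda=0$, the left side is unchanged and the right side does not rise.

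Let $G$ contain the ball of radius $\delta$ about the origin, and put

$$\bar u=u-\frac{\|u\|}{\delta}z=\frac{\|u\|}{\delta}\Big(\frac{\delta u}{\|u\|}-z\Big).$$

The second expression shows that $\bar u$ is a feasible direction for (ii). The first shows that it is feasible for (i) and (iii), since both $u$ and $-z$ are. Moreover $t_0(\bar u)\le-1$. As $S(\bar r)$ is bounded, there is a constant $C_2$ independent of $z$ such that

$$\sigma(z)\ge1/\|\bar u\|,\qquad\|\bar u\|\le C_2\sum_i\lambda_i . \tag{13}$$

*The size of the direction.* Let $b_j$ be the inverse of $h_j$ on $[0,\infty)$. It is a strictly increasing modulus. For each sequence $\pi$ of distinct indexes of kind (iii), define a modulus $\psi_\pi$ recursively by

$$\psi_\emptyset(r)=r,\qquad\psi_{(\pi,j)}(r)=b_j(\gamma\psi_\pi(r)).$$

Call $\pi=(j_1,\dots,j_k)$ *active* if $0\to j_1\to\dots\to j_k$ is a path of the graph. The empty sequence is active and has last node $0$.

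We claim that an active sequence $\pi$ with last node $i$ satisfies

$$\psi_\pi(r)\le s_i,\qquad\prod_{j\in\pi}\frac1{h_j^-(s_j)}\le\gamma^{-|\pi|}\psi_\pi^-(r). \tag{14}$$

This is clear for the empty sequence. If it holds for $\pi$ and $i\to j$, then (12) gives $y_j(z)\ge\gamma\psi_\pi(r)$. Therefore

$$s_j=b_j(y_j(z))\ge\psi_{(\pi,j)}(r),\qquad\frac1{h_j^-(s_j)}=b_j^-(y_j(z))\le b_j^-(\gamma\psi_\pi(r)).$$

The chain rule for left derivatives now gives (14) for $(\pi,j)$.

Expanding the recursion for the weights, we find

$$\sum_i\lambda_i=\sum_{\pi\text{ active}}\ \prod_{j\in\pi}\frac{2M}{h_j^-(s_j)}.$$

By (13) and (14), there is a constant $C_3$ independent of $z$ with

$$\|\bar u\|\le C_3\sum_{\pi\text{ active}}\psi_\pi^-(r). \tag{15}$$

*The modulus.* Let $\hat\rho(r)=\inf_{s>0}(1+r/s)\rho(s)$. This function is concave and nondecreasing. Since $\rho$ is nondecreasing and $\rho(r)/r$ is nonincreasing, we have $\rho\le\hat\rho\le2\rho$. Hence $\hat\rho$ is a modulus. Put

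$$B=C_3\sum_\pi\min\{\psi_\pi,\ 2C_1\hat\rho\},$$

where the sum is over all sequences of distinct indexes. Then $B$ is a modulus that does not depend on $z$, and it is bounded by a constant multiple of $\rho$.

If $\pi$ is active, then (10) and (14) give $\psi_\pi(r)<2C_1\hat\rho(r)$. The corresponding minimum therefore equals $\psi_\pi$ near $r$. By (15) and concavity,

$$\|\bar u\|\le B^-(r)\le\frac2r\,[B(r)-B(r/2)].$$

Together with (13), this is (2) with $\theta=1/2$. Proposition 1 completes the proof. □

**Corollary 3.** *Let the $f_{ij}$ be closed proper convex functions of one variable. Suppose that the problem*

$$\text{Minimize }\sum_jf_{0j}(x_j)\quad\text{subject to } Ex=0,\quad\sum_jf_{ij}(x_j)\le0,\quad i=1,\dots,I,$$

*has a nonempty bounded optimal set. Then it has a desingularizing function $\varphi$ on some interval $[0,\bar r)$. If the $f_{ij}$ are real valued, one can take $\varphi\le C\rho$ for some constant $C$.*

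**Proof.** Introduce variables $w_{ij}$ with the planar constraints $w_{ij}\ge f_{ij}(x_j)$. Minimize $\sum_jw_{0j}$ subject to these, to $Ex=0$, and to $\sum_jw_{ij}\le0$ for $i\ge1$. This problem has the form (8). Its optimal set is bounded, because each $f_{ij}$ is bounded below on bounded sets. Partial minimization over $w$ recovers the original problem, so the first claim follows from Proposition 6.

Suppose that the $f_{ij}$ are real valued, and hence locally Lipschitz. Let $(x,w)$ be feasible with cost within $r\le1$ of the optimum, and let $x^0$ be an optimal solution nearest to $x$. In row $i$, the nonnegative slacks $w_{ij}-f_{ij}(x_j)$ sum to at most the slack of that row at $x^0$ plus $O(\rho(r)+r)$. For row $0$ the slack at $x^0$ is taken to be zero. Replace $x$ by $x^0$ and reduce the slacks by any excess. This gives an optimal point of the enlarged problem within distance $O(\rho(r)+r)$ of $(x,w)$.

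If $\rho(1)>0$, then $r\le\rho(r)/\rho(1)$, and the second claim follows. If $\rho(1)=0$, then (1) is vacuous for $\bar r=1$. □

## 6. Nonseparable costs

A function is *semialgebraic* if its epigraph is a finite union of sets defined by finitely many polynomial equations and inequalities. Convex examples include the Euclidean norm and the indicator function of a set defined by linear matrix inequalities.

We use two standard facts [7]. Suprema and infima over semialgebraic families are semialgebraic. A semialgebraic function of $s$ that tends to zero as $s\downarrow0$ is $O(s^\alpha)$ for some $\alpha\in(0,1]$.

**Proposition 7.** *Let $F(x)=f_0(x)+\sum_{j=1}^mf_j(a_j^Tx)$, where $f_0$ is closed, proper, convex and semialgebraic, and each $f_j:\mathbb R\to\mathbb R$, $j\ge1$, is convex. If the optimal set is nonempty and bounded, then $F$ has a desingularizing function on $[0,1)$.*

**Proof.** Let $x^*$ be optimal, and choose $\xi_j\in\partial f_j(a_j^Tx^*)$ with $-\sum_j\xi_ja_j\in\partial f_0(x^*)$. Subtracting the corresponding affine minorants gives

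$$\Delta(x)=h_0(x)+\sum_jh_j(a_j^Tx),$$

where all terms are nonnegative and convex, and $h_0$ is semialgebraic.

Put $T_0=h_0$ and $\beta_0(r)=r$. Let $T_1,\dots,T_{2m}$ be the forms $\pm a_j^Tx$, each shifted so that its maximum over $S(0)$ is zero. For $i\ge1$, let $\beta_i(r)$ be the maximum of $T_i$ over $S(r)$. Each $\beta_i$ is a modulus.

Choose a compact box $X\supset S(1)$ and a number $R\ge\max_i\beta_i(1)$. For $b\in[0,R]^{2m+1}$ define

$$P(b)=\{x\in X\mid T_i(x)\le b_i\text{ for all } i\}.$$

Each $P(b)$ is compact and convex and contains $x^*$. Since $h_j\le r$ on the interval $a_j^TS(r)$, we have

$$S(r)\subset P(\beta(r))\subset S((m+1)r),\qquad0\le r\le1. \tag{16}$$

Let $b^{[i]}$ denote $b$ with its $i$th entry replaced by zero, and put

$$e_i(s)=\sup\{\operatorname{dist}(x,P(b^{[i]}))\mid b_i\le s,\ x\in P(b)\}.$$

We show that $e_i(s)\to0$ as $s\downarrow0$, by an argument of the type used in [8]. Suppose that $x^k\in P(b^k)$, $x^k\to x$ and $b^k\to b$ with $b_i=0$. Then $x\in P(b)$. Choose $\lambda_k\in[0,1]$ with $\lambda_k\to1$ and $\lambda_kb\le b^k$. The point $\lambda_kx+(1-\lambda_k)x^*$ belongs to $P((b^k)^{[i]})$, and its distance from $x^k$ tends to zero. The assertion follows by compactness.

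Each $e_i$ is bounded and semialgebraic. Hence there are $C$ and $\alpha\in(0,1]$ such that $e_i(s)\le Cs^\alpha$ for all $i$ and all $s\in[0,R]$.

Now let $x\in P(b)$, and lower one entry $b_i$ to $b_i'\ge0$. Move $x$ the fraction $1-b_i'/b_i$ of the way toward a nearest point of $P(b^{[i]})$. By convexity, the new point satisfies the lowered constraint and all the others. The distance moved is at most

$$C(b_i-b_i')\,b_i^{\alpha-1}\le\frac C\alpha\,\big[b_i^\alpha-(b_i')^\alpha\big].$$

Put $\theta=1/(2m+2)$, and lower the entries one at a time from $\beta(r)$ to $\beta(\theta r)$. By (16), we obtain (3) with the modulus $B=(C/\alpha)\sum_i\beta_i^\alpha$. Proposition 1 completes the proof. □

## 7. Failure of the inequality when the extensions are combined

We first construct a convex function of one variable. Let $\chi$ be a $C^\infty$ function that vanishes on $(-\infty,0]$ and has $\chi(1)=1$, with $\chi''$ positive on $(0,1)$ and zero elsewhere. For $k\ge3$ put

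$$\omega_k=\frac1{k\ln^2k},\qquad\tau_k=\sum_{i\ge k}\omega_i,\qquad h(t)=\sum_{k\ge3}e^{-k^2}\chi\Big(\frac{t-\tau_{k+1}}{\omega_k}\Big).$$

The function $h$ is nonnegative, convex and $C^\infty$, and it vanishes for $t\le0$.

At $t=\tau_k$, the terms with index below $k$ vanish, together with their derivatives. The terms with index above $k$ contribute $O(\sum_{i>k}e^{-i^2}/\omega_i)=o(e^{-k^2})$ to both $h$ and $h'$. Hence

$$h(\tau_k)\sim e^{-k^2},\qquad h'(\tau_k)=O\big(h(\tau_k)/\omega_k\big). \tag{17}$$

Let $I_k$ be the segment $\{(\tau_k,w)\mid\omega_k\le w\le\sqrt{\omega_k}\}$. These segments converge to the origin.

**Proposition 8.** *Let $K$ be a $C^2$ function near zero with $K(0)=K'(0)=0<K''(0)$. Let $F$ be a closed proper convex function on $\mathbb R^2$ with minimum value zero. Suppose that, for all large $k$,*

$$F(t,w)=wK(h(t)/w)$$

*in a neighborhood of $I_k$. Then no nondecreasing $\varphi$ that is continuous on some $[0,\bar r)$ and $C^1$ on $(0,\bar r)$ satisfies (1) on $I_k$ for all large $k$. Concavity of $\varphi$ is not assumed.*

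**Proof.** On $I_k$ put $s=h(\tau_k)/w$. By (17), $s\to0$ uniformly as $k\to\infty$, and

$$\frac{\partial F}{\partial w}=K(s)-sK'(s)\sim-\tfrac12K''(0)s^2,\qquad\frac{\partial F}{\partial t}=K'(s)h'(\tau_k)=O(s^2w/\omega_k).$$

Since $w\ge\omega_k$, there is a constant $C$ such that $\sigma\le C(w/\omega_k)\,|\partial F/\partial w|$ on $I_k$ for large $k$.

The values of $F$ on $I_k$ lie between constant multiples of $e^{-2k^2}$ and $e^{-2k^2}/\omega_k$. Hence, for large $k$, the intervals $F(I_k)$ are pairwise disjoint and tend to zero. If (1) holds on $I_k$, the increment of $\varphi$ over $F(I_k)$ is

$$\int_{\omega_k}^{\sqrt{\omega_k}}\varphi'(F)\,\Big|\frac{\partial F}{\partial w}\Big|\,dw\ \ge\ \frac{\omega_k}{C}\int_{\omega_k}^{\sqrt{\omega_k}}\frac{dw}{w}\ =\ \frac{\omega_k\ln(1/\omega_k)}{2C}\ \ge\ \frac1{2Ck\ln k}.$$

These increments have an infinite sum. This is impossible, since $\varphi$ is nondecreasing and bounded near zero. □

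**Corollary 4.** *The convex function*

$$F(t,w)=\sqrt{h(t)^2+w^2}-w$$

*and the $C^\infty$ convex function $\chi\circ F$ both violate the KL inequality in every neighborhood of the origin. The problem*

$$\text{Minimize }\sqrt{y^2+w^2}-w\quad\text{subject to } h(t)-y\le0,\quad|t|,|y|,|w|\le1,$$

*which has a semialgebraic cost and separable constraints, has no desingularizing function.*

**Proof.** For $F$, apply Proposition 8 with $K(s)=\sqrt{1+s^2}-1$. If $\varphi$ satisfied (1) for $\chi\circ F$, then $\varphi\circ\chi$ would satisfy (1) for $F$, which is excluded.

To see that $\chi\circ F$ is smooth, let $\nu(y,w)=\sqrt{y^2+w^2}-w$. Away from the origin, $\nu$ is smooth, and its derivatives of order $l$ are $O(\|(y,w)\|^{1-l})$. Near the origin, every derivative of $\chi$ at $\nu(y,w)$ is $O(\|(y,w)\|^{l})$ for all $l$. Hence $\chi\circ\nu$ is $C^\infty$, and so is $\chi\circ F$.

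In the constrained problem, partial minimization over $y$ gives $F$ near the origin. □

The obstruction is not special to the Euclidean norm. Among semialgebraic cones, Proposition 6 cannot be extended at all.

**Corollary 5.** *Let $Q$ be a closed convex semialgebraic cone. Consider the problems that are obtained by adding to (8) one constraint $Az\in Q$, with $A$ linear, and that have a nonempty bounded optimal set. All of them have desingularizing functions if and only if $Q$ is polyhedral.*

**Proof.** If $Q$ is polyhedral, Proposition 6 applies.

Suppose that $Q$ is not polyhedral, and work in its linear span. A dense part of the boundary of $Q$ consists of finitely many connected $C^2$ hypersurfaces [7]. If all of them had zero curvature, the boundary would lie in finitely many supporting hyperplanes, and $Q$ would be polyhedral.

Hence there are a boundary point $e$, a tangent direction $v$, an inward direction $u$ and a number $\delta>0$ such that

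$$e+sv+\zeta u\in Q\iff\zeta\ge K(s),\qquad|s|,|\zeta|\le\delta,$$

where $K$ is convex and satisfies the hypotheses of Proposition 8. Minimize $\zeta$ subject to

$$we+yv+\zeta u\in Q,\quad h(t)\le y\le\delta w,\quad0\le\zeta\le\delta w,\quad w\le1,\quad|t|\le1 .$$

The feasible set is compact and the optimal value is zero. For large $k$, partial minimization over $y$ and $\zeta$ gives $wK(h(t)/w)$ near $I_k$. Proposition 8 shows that there is no desingularizing function. □

## 8. Conclusion and extensions

We have shown that for convex programs, separability can replace definability or growth as the source of the KL inequality. For (P) and (D) under Assumption A, the inequality is global, and the ratio of the desingularizing function to the best error bound is controlled by the dimensions alone. Separable side constraints and semialgebraic terms in the cost each preserve the inequality near a bounded optimal set, but their combination need not.

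In Propositions 6 and 7 and Corollary 3, boundedness of the optimal set is not needed for the local form of (1). Adding interval constraints around an optimal point leaves the slope unchanged in the interior of the box, and so gives (1) in a neighborhood of that point.

Proposition 6 also gives this local inequality for every real valued convex function built in finitely many steps from affine functions by sums, maxima and compositions with real valued convex functions of one variable. The outer function in a composition must be nondecreasing unless its argument is affine. One introduces a bounded variable for each intermediate value, and all the resulting constraints are planar.

Two questions remain open. We do not know whether the constant in Proposition 6 can be bounded in terms of the dimensions alone, as it can in Proposition 3. We also do not know whether the desingularizing function in Proposition 7 can always be taken within a constant factor of $\rho$.
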